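# Approximation of Minimum Relative Entropy by Autoregressive Densities

Claude

*Autonomous unpublished manuscript*

The exponential family density with prescribed moments minimizes the relative entropy to a reference density, and in general it must be found by iteration. The autoregressive (Bernstein–Szegő) density with the same moments is found by solving one linear system. We prove that its relative entropy is at most twice the minimum, for any number of moments and any values of them that some density attains. This holds for trigonometric moments with uniform reference, for power moments on an interval with arcsine reference, and for an even number of power moments on the line with Cauchy reference. For power moments on an interval with uniform reference it holds with an added constant $\log\pi$. The factor 2 is best possible. The proof shows that, on the circle, the autoregressive approximations to a density in $L_r$, $r>1$, are bounded in $L_{2r/(r+1)}$ uniformly in the order. This exponent is also best possible.

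*Key words and phrases.* Exponential families, information projection, maximum entropy, autoregressive density estimation, orthogonal polynomials on the unit circle.

## 1. Introduction

Suppose that the first $m$ trigonometric or power moments of a distribution are given, for instance as sample averages. Among the densities with these moments, the relative entropy $D(p\|p_0)=\int p\log(p/p_0)$ to a reference density $p_0$ is minimized, on a bounded interval, by a member $p^*$ of an exponential family. The minimum $D^*$ is the information contained in the moments. For sample moments it is also the maximized log-likelihood ratio per observation. We ask whether $D^*$ can be determined in closed form, to within a factor that depends neither on $m$ nor on the values of the moments. For the uniform reference on the circle, the arcsine reference on an interval and the Cauchy reference on the line, we show that

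$$D^*\le D(q\|p_0)\le 2D^*,$$

where $q$ is the density with the given moments for which $p_0/q$ is a polynomial of the corresponding kind and degree. It is computed from a single Toeplitz system. The factor 2 cannot be reduced.

The question is suggested by Barron and Sheu (1991), who obtain rates of convergence for the estimator $p^*$. Their Lemma 5 controls the solution of the moment equations, and its relative entropy, by the Euclidean distance between moment vectors. That control is local. It holds in a ball about the moments of a member of the family with bounded logarithm, and the radius is of order $m^{-1/2}$ in the trigonometric case and $m^{-1}$ in the polynomial case. The bound given here holds throughout the interior of the moment space, including the part where the densities have sharp peaks or nearly vanish.

The density $q$ is classical. It is the Bernstein–Szegő approximation of the theory of orthogonal polynomials [Simon (2005)] and the maximum entropy spectrum of Burg (1975). Parzen (1979) and Carmichael (1984) use it to estimate probability densities; see also Hart (1988). It minimizes the reversed relative entropy $D(p_0\|p)$. The two criteria are compared in applications by Nityananda and Narayan (1982) and Johnson and Shore (1984). Bec, Le Corre and Garivier (2026) show that the projection property of $p^*$ is lost for every other smooth $f$-divergence. It is well known that $q$ can have much narrower peaks than $p^*$. Narrow peaks are what $D(q\|p_0)$ penalizes, so our task is to limit them, however many there are and however they are placed.

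On the circle, $q=|\varphi_k|^{-2}$ for an orthonormal polynomial $\varphi_k$. Much is known about how large $\varphi_k$ can be. This is Steklov's problem, for which see Aptekarev, Denisov and Tulyakov (2016). Denisov and Rush (2017) and Alexis, Aptekarev and Denisov (2022) obtain $L_r$ bounds and entropy asymptotics for $\varphi_k$ under conditions on both the weight and its reciprocal. Our question is how small $\varphi_k$ can be. In this direction Máté, Nevai and Totik (1987) prove $L_1$ convergence of $|\varphi_k|^{-2}$ for weights that are positive almost everywhere; see also Khrushchev (2001). We know of no earlier bound beyond $L_1$ that is uniform in $k$ and assumes only an integrability condition on the weight. One of the bounds obtained here is that $\int|\varphi_k|^{-4}\le\|p\|_\infty^2$ for every bounded density $p$. The exponent 4 cannot be increased, even at the cost of a constant depending on $p$.

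The method is complex analytic, and we have no counterpart for splines or for several variables.

Section 2 contains the results. Tools are prepared in Sections 3 and 4, and the inequalities on the circle are proved in Section 5. The polynomial cases are treated in Section 6 and sharpness in Section 7. Section 8 gives a numerical illustration.

## 2. Formulation and discussion of results

We consider three choices of a linear space $S_m$, $m\ge1$, and a reference density $p_0$.

- *Trigonometric case.* $S_m$ consists of the trigonometric polynomials of degree at most $k=m/2$ on $[0,1]$, and $p_0=1$.
- *Interval case.* $S_m$ consists of the polynomials of degree at most $m$ on $[0,1]$, and $p_0$ is the arcsine density $\omega(x)=1/(\pi\sqrt{x(1-x)})$.
- *Line case.* $S_m$ consists of the polynomials of degree at most $m=2k$ on $\mathbb R$, and $p_0(x)=1/(\pi(1+x^2))$.

Let $\mu$ be a probability distribution for which the functions in $S_m$ are integrable. Let $C$ be the set of densities $p$ with $\int fp=\int f\,d\mu$ for all $f\in S_m$. We assume that $C$ is not empty and set

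$$D^*=\inf_{p\in C}D(p\|p_0).$$

In the first two cases the infimum is attained by a density $p^*=p_0e^{f}$ with $f\in S_m$, and

$$D(p\|p_0)=D(p\|p^*)+D(p^*\|p_0),\qquad p\in C \tag{2.1}$$

[Csiszár (1975), Brown (1986)]. Attainment is not needed in the line case.

To define $q$ in the trigonometric case, identify $[0,1]$ with the unit circle by $z=e^{2\pi ix}$. Let $c_j=\int\bar z^j\,d\mu$. The matrix $(c_{i-j})_{0\le i,j\le k}$ is positive definite. Let $(a_0,\dots,a_k)$ be the first column of its inverse and set

$$A(z)=a_0^{-1/2}\sum_{j=0}^k a_jz^j,\qquad q=q_k=\frac1{|A|^2}. \tag{2.2}$$

The polynomial $\varphi_k$ that equals $z^k\bar A$ on the circle is the orthonormal polynomial of degree $k$ for $\mu$. It is classical that $A$ has no zeros in the closed unit disk and that $q\in C$ [Simon (2005), Section 1.7].

In the other two cases $q$ is obtained from (2.2) by the substitutions $x=\sin^2\pi y$ and $x=\tan\pi y$, which are written out in Section 6. In all three cases $q\in C$ and $q=p_0/Q$ for a positive $Q\in S_m$. These properties characterize $q$ as the unique minimizer of $D(p_0\|p)$ over $C$, since Jensen's inequality gives

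$$D(p_0\|p)-D(p_0\|q)\ge-\log\int Qp=-\log\int Qq=0,$$

with equality only for $p=q$. We call $q$ the autoregressive density.

The main result is as follows.

**THEOREM 1.** *In the trigonometric, interval and line cases, for every $m$ and every nonempty $C$,*

$$D^*\le D(q\|p_0)\le2D^*. \tag{2.3}$$

*In none of the three cases does the statement remain true with a constant smaller than 2.*

REMARK 1. In the first two cases, (2.1) shows that the upper bound is equivalent to $D(q\|p^*)\le D(p^*\|p_0)$. Suppose that $\mu$ is the empirical distribution of $X_1,\dots,X_n$. Then $C$ is nonempty exactly when the maximum likelihood estimator $\hat p=p^*$ exists, and for every such sample

$$\frac n2D(q\|p_0)\le\sum_{i=1}^n\log\frac{\hat p(X_i)}{p_0(X_i)}\le nD(q\|p_0).$$

No further relation between $m$ and $n$ is required.

REMARK 2. In the trigonometric case $q=z^k/(\varphi_kA)$, so its relative entropy is a finite sum of residues. When the zeros $\zeta_1,\dots,\zeta_k$ of $\varphi_k$ are simple,

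$$D(q\|p_0)=-2\operatorname{Re}\sum_{j=1}^k\frac{\zeta_j^{k-1}\log A(\zeta_j)}{\varphi_k'(\zeta_j)A(\zeta_j)}.$$

REMARK 3. Inequality (2.3) is not a general fact about the two orders of relative entropy. Take $S_1=\operatorname{span}\{1,x\}$ with the uniform reference on $[0,1]$, and let $L=\log(1+1/\varepsilon)$. The density $1/(L(x+\varepsilon))$ minimizes the reversed relative entropy among densities with mean $1/L-\varepsilon$. As $\varepsilon\to0$ its relative entropy is asymptotic to $L/2$. A uniform density on $[0,2/L-2\varepsilon]$ has the same mean and relative entropy asymptotic to $\log L$.

The uniform reference on an interval can nevertheless be handled, by keeping the density $q=\omega/Q$.

**THEOREM 2.** *Let $C$ and $q$ be as in the interval case, and let $p_1(x)=x^{a-1}(1-x)^{b-1}/B(a,b)$ be a beta density with $a,b\ge1/2$. Then*

$$\inf_{p\in C}D(p\|p_1)\le D(q\|p_1)\le2\inf_{p\in C}D(p\|p_1)+\log\frac{\pi}{B(a,b)}. \tag{2.4}$$

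*For the uniform density the last term is $\log\pi$, and the factor 2 cannot be reduced, whatever constant is added.*

REMARK 4. These results give explicit bounds on the largest differential entropy $h(p)=-\int p\log p$ compatible with any number of moments. On $[0,1]$,

$$h(q)\le\max_{p\in C}h(p)\le\tfrac12h(q)+\tfrac12\log\pi .$$

On the line, if the second moment is 1, then $0\le\int p\log(1+x^2)\le\log2$ on $C$, and hence

$$\log\pi-D(q\|p_0)\le\sup_{p\in C}h(p)\le\log2\pi-\tfrac12D(q\|p_0).$$

The remaining results concern the trigonometric case. Norms are taken with respect to Lebesgue measure on $[0,1]$, and we write $D(p)=\int p\log p$. The upper bound in (2.3) comes from the behavior near $r=1$ of a weighted form of the next inequality.

**THEOREM 3.** *Let $1<r\le\infty$ and $s=2r/(r+1)$, with $s=2$ when $r=\infty$. For every density $p$ on the circle and every $k$, the autoregressive density $q_k$ with the moments of $p$ satisfies*

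$$\|q_k\|_s\le2^{1-1/r}\|p\|_r. \tag{2.5}$$

*For $r=\infty$ the constant can be removed:*

$$\|q_k\|_2\le\|p\|_\infty. \tag{2.6}$$

Equality holds in (2.6) for $p=1$. We do not claim that the constant in (2.5), or the added constant in (2.4), is the best one.

Next we let the number of moments increase. Set $D(\mu)=D(p)$ if $\mu$ has density $p$, and $D(\mu)=\infty$ if it has none. Write $p_k^*$ for the exponential family density of degree $k$.

**THEOREM 4.** *Let $\mu$ be a probability measure on the circle with infinite support.*

(a) *$D(\mu)\le\liminf_kD(q_k)\le\sup_kD(q_k)\le2D(\mu)$.*

(b) *$\mu$ is absolutely continuous if and only if the sequence $q_k$ is uniformly integrable.*

(c) *If $\mu$ has a density $p$ that is positive almost everywhere and $D(p)<\infty$, then $D(q_k)\to D(p)$ and $D(q_k\|p_k^*)\to0$.*

Finally, the factor 2 is needed at every level of information, however small, and the exponent in Theorem 3 is exact for individual densities.

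**THEOREM 5.** (a) *For every $d>0$, both $(d,d)$ and $(d,2d)$ are limits of pairs $(D^*,D(q))$ that occur in the trigonometric case, with $k$ allowed to vary.*

(b) *For every $1<r\le\infty$, with $s$ as in Theorem 3, there is a density $p\in L_r$ such that $\sup_k\|q_k\|_t=\infty$ for all $t>s$.*

REMARK 5. One mechanism accounts for both the factor and the exponent. At a suitable order $k$, the autoregressive density replaces an isolated peak of width $\delta$ by a peak of nearly the same mass and of width at most about $\delta^2$ (Lemma 6). Theorems 1 and 3 say that, as measured by entropy and by norms, no configuration of peaks does worse than this.

## 3. Densities with the same moments

In Sections 3, 4 and 5 we work on the circle, and $k$, $C$, $A$ and $q$ are as in (2.2). The first lemma reduces the inequalities to the case of bounded densities.

**LEMMA 1.** *For each $p\in C$ there are bounded densities $p_\varepsilon\in C$, $0<\varepsilon<1$, such that $p_\varepsilon\le p+2q$ and $p_\varepsilon\to p$ almost everywhere as $\varepsilon\to0$.*

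PROOF. Let $e_N$ be the Fourier partial sum of degree $k$ of $(p-N)_+$. Then $\|e_N\|_\infty\le(2k+1)\int(p-N)_+$, which tends to 0 as $N\to\infty$. Choose $N\ge1/\varepsilon$ so that $\|e_N\|_\infty\le\varepsilon\min q$, and set

$$p_\varepsilon=(1-\varepsilon)\bigl(\min\{p,N\}+e_N\bigr)+\varepsilon q.$$

This function is nonnegative and bounded, and its Fourier coefficients agree with those of $p$ up to degree $k$. It differs from $(1-\varepsilon)\min\{p,N\}$ by at most $2\varepsilon q$, which gives the other assertions. □

Let $P_+$ be the Riesz projection, which retains the nonnegative frequencies of a Fourier series. Let $\mathcal H$ be the intersection of the Hardy spaces $H^t$, $t<\infty$. It is an algebra, and the integral of any member is its value at the origin. By the theorem of M. Riesz, $P_+$ maps bounded functions into $\mathcal H$.

The next lemma expresses the moment constraints in terms of the ratio $p/q$. It is a form of the formula of Khrushchev (2001) for the measure $|\varphi_k|^2d\mu$.

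**LEMMA 2.** *Let $p\in C$ be bounded, and set $v=p/q$ and $W=P_+v$. Then $v$ is a bounded probability density, and $E=q(W-1)$ is a member of $\mathcal H$ all of whose frequencies exceed $k$. For every polynomial $R(z)$ of degree at most $k$,*

$$P_+(vR/A)=WR/A \tag{3.1}$$

*and*

$$\int|R|^2q\log|W|=0. \tag{3.2}$$

PROOF. The real function $p-q$ has no frequencies in $[-k,k]$. Hence $p-q=E+\bar E$, where $E=P_+(p-q)\in\mathcal H$ has only frequencies greater than $k$. Multiplication by $|A|^2$ gives

$$v=1+|A|^2E+|A|^2\bar E.$$

The second term has only positive frequencies and the third has only negative ones. Thus $\int v=1$ and $W=1+|A|^2E$, that is, $E=q(W-1)$.

Now $vR/A=WR/A+R\bar A\bar E$. The first term belongs to $\mathcal H$ and the second has only negative frequencies. This proves (3.1).

Since $2\operatorname{Re}W=1+v$ on the circle, $\operatorname{Re}W\ge1/2$ throughout the disk. The function $(\log w)/(w-1)$ is analytic and bounded on that half-plane. Therefore

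$$|R|^2q\log W=|R|^2E\cdot\frac{\log W}{W-1}$$

belongs to $\mathcal H$ and vanishes at the origin. Its integral is 0, and the real part gives (3.2). □

## 4. Bounds for a weighted Riesz projection

The map from $p$ to $q$ is nonlinear. However, once $v$ is fixed, (3.1) recovers a square root of $q$ from a square root of $p$ by a linear operation. We now bound that operation uniformly in $v$.

**LEMMA 3.** *Let $v$ be any bounded probability density on the circle, let $W=P_+v$, and define $Ug=P_+(g\sqrt v)$. For $1\le r\le\infty$ and $s=2r/(r+1)$,*

$$\left(\int|Ug|^{2s}|W|^{-2}\right)^{1/(2s)}\le\|g\|_{2r}. \tag{4.1}$$

REMARK. The case $r=1$ is the known contractivity of the normalized Cauchy transform; see Sarason (1994). For $v=1$ and $r=\infty$, (4.1) is the theorem of Marzo and Seip (2011) that $\|P_+g\|_4\le\|g\|_\infty$. We use their device of squaring the projection. The point is that it can be combined with the case $r=1$ so that the same weight $|W|^{-2}$ occurs at both endpoints.

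PROOF OF LEMMA 3. We have $2\operatorname{Re}W=1+v$, so $1/W$ is bounded and analytic in the disk. Write $u=g\sqrt v$, $u_+=P_+u$ and $u_-=u-u_+$.

First let $g\in L_2$. Then $u_+/W\in H^2$ is orthogonal to $u_-$, so $\int\bar u\,u_+/W=\int|u_+|^2/W$. It follows that

$$
\begin{aligned}
0\le\int\left|g-\sqrt v\,\frac{u_+}{W}\right|^2
&=\int|g|^2-\int(2\operatorname{Re}W-v)\frac{|u_+|^2}{|W|^2}\\
&=\int|g|^2-\int|Ug|^2|W|^{-2}.
\end{aligned}\tag{4.2}
$$

This is the case $r=1$.

Next let $g$ be bounded, so that $u_+$ and $u_-$ are in $L_4$. The function $u_+^2$ has only nonnegative frequencies and $u_-^2$ has only negative ones. Hence

$$(Ug)^2=P_+(u_+^2-u_-^2)=P_+\bigl(u(u_+-u_-)\bigr)=U\bigl(g(u_+-u_-)\bigr).$$

Apply (4.2) to $g(u_+-u_-)$. Since $\|u_+-u_-\|_2=\|u\|_2$ and $\int v=1$,

$$\int|Ug|^4|W|^{-2}\le\|g\|_\infty^2\int|g|^2v\le\|g\|_\infty^4. \tag{4.3}$$

This is the case $r=\infty$.

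Thus, with $d\sigma=|W|^{-2}dx$, the complex linear map $U$ is a contraction from $L_2(dx)$ to $L_2(\sigma)$ and from $L_\infty(dx)$ to $L_4(\sigma)$. The Riesz–Thorin theorem with parameter $1-1/r$ makes it a contraction from $L_{2r}(dx)$ to $L_{2s}(\sigma)$, because $1/(2s)=1/(2r)+(1-1/r)/4$. □

## 5. Proof of the main result

We prove the inequalities with an extra polynomial factor, which is needed for the line case. The choice $R=1$ gives (2.5) and the upper bound in (2.3) for the trigonometric case. The lower bound in (2.3) holds because $q\in C$.

**THEOREM 6.** *Let $p\in C$, and let $R$ be a polynomial of degree at most $k$ with $\int|R|^2p=1$. Then $p_R=|R|^2p$ and $q_R=|R|^2q$ are densities, and*

$$D(q_R)\le2D(p_R). \tag{5.1}$$

*Also $\|q_R\|_s\le2^{1-1/r}\|p_R\|_r$ for $r$ and $s$ as in Theorem 3.*

PROOF. Since $|R|^2\in S_m$, its integral is 1 against every member of $C$. We may assume that the right side of the inequality to be proved is finite. By Lemma 1 and dominated convergence we may then assume that $p$ is bounded.

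Take $v$ and $W$ from Lemma 2 and let $g=\sqrt v\,R/A$. Then $|g|^2=p_R$, and $|Ug|^2=|W|^2q_R$ by (3.1). Lemma 3 yields

$$\int q_R\bigl(q_R|W|^2\bigr)^{s-1}\le\|p_R\|_r^s. \tag{5.2}$$

The norm inequality follows, since $|W|\ge1/2$ and $2(s-1)/s=1-1/r$.

By Jensen's inequality and (3.2), the logarithm of the left side of (5.2) is at least

$$(s-1)\int q_R\log\bigl(q_R|W|^2\bigr)=(s-1)D(q_R).$$

For $1<r<\infty$ we have $s/(s-1)=2r/(r-1)$, so

$$D(q_R)\le\frac2{r-1}\log\int p_R^{\,r}.$$

As $r$ decreases to 1 the right side tends to $2D(p_R)$, because $p_R$ is a bounded density. □

The passage from an interpolated norm inequality to an entropy inequality at its endpoint is the idea of Hirschman (1957).

PROOF OF (2.6). Let $M=\|p\|_\infty<\infty$. With $v$ and $W$ from Lemma 2, write $F=2W-1=v+i\tau$, where $\tau$ is real. The function $q(F-1)=2E$ belongs to $\mathcal H$ and vanishes at the origin. Hence

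$$\int q(F-1)(F+1)=0,\qquad\int q^2(F-1)^2(F+2)=0.$$

Take real parts and use $qv=p$. The two identities become

$$\int q(1+\tau^2)=\int pv,\qquad 2\int q^2=3\int pq(1+\tau^2)-\int p^2v.$$

Therefore

$$2\int q^2\le\int(3Mp-p^2)v\le2M^2\int v=2M^2,$$

since $3Mt-t^2$ is increasing for $0\le t\le M$. This completes the proof of Theorem 3. □

For Theorem 4 we need to bound the mass carried by the large values of $q$.

**LEMMA 4.** *For every $p\in C$ and $y>0$,*

$$\int_{\{q>4y^4\}}q\le8\int_{\{p>y\}}p+\frac2{y^2}. \tag{5.3}$$

PROOF. Suppose first that $p$ is bounded, and let $g=\sqrt v/A$. Write $g=g_1+g_2$ with $|g_1|\le\sqrt y$ and $|g_2|=(\sqrt p-\sqrt y)_+$, and set $f_i=Ug_i/W$. By (3.1), $\sqrt q\le|f_1|+|f_2|$. By (4.2), $\|f_2\|_2\le\|g_2\|_2$. By (4.3) and $|W|\ge1/2$, we have $\int|f_1|^4\le4y^2$. Since $(|f_1|-y^2)_+\le|f_1|^2/(4y^2)$, we obtain

$$\|(\sqrt q-y^2)_+\|_2\le\|(\sqrt p-\sqrt y)_+\|_2+\frac1{2y}.$$

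Lemma 1 extends this to every $p\in C$. On the set $\{q>4y^4\}$ we have $q\le4(\sqrt q-y^2)^2$, and (5.3) follows by squaring. □

PROOF OF THEOREM 4. The measures $q_k\,dx$ converge weakly to $\mu$, because each Fourier coefficient is eventually equal to that of $\mu$. Part (a) follows from the lower semicontinuity of relative entropy and from (5.1).

If $\mu$ has a density, then (5.3), whose right side does not depend on $k$, shows that the $q_k$ are uniformly integrable. Conversely, a weak limit of uniformly integrable densities is absolutely continuous. This proves (b).

For (c), integrate (5.3) with respect to $dy/y$ over $y>Y\ge1$, to get

$$\frac14\int q_k\log_+\frac{q_k}{4Y^4}\le8\int p\log_+\frac pY+\frac1{Y^2}.$$

The right side tends to 0 as $Y\to\infty$. Where $q_k>16Y^8$ we have $\log q_k\le2\log(q_k/(4Y^4))$. Thus the functions $q_k\log q_k$ are uniformly integrable.

Máté, Nevai and Totik (1987) prove that $\int(|\varphi_k|\sqrt p-1)^2\to0$ whenever $p>0$ almost everywhere. Hence $q_k\to p$ in measure, and so $D(q_k)\to D(p)$. Also $D(p_k^*)\le D(p)$ and $p_k^*\,dx\to\mu$ weakly, so $D(p_k^*)\to D(p)$ by lower semicontinuity, as in Borwein and Lewis (1991). By (2.1), $D(q_k\|p_k^*)=D(q_k)-D(p_k^*)\to0$. □

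## 6. The polynomial cases

In this section the variable on the circle is $y$, and $z=e^{2\pi iy}$.

*The line.* If $y$ is uniform, then $x=\tan\pi y$ has the Cauchy density $p_0$. The functions $x^j/(1+x^2)^k$, $0\le j\le2k$, form a basis for the trigonometric polynomials in $y$ of degree at most $k$. Let $M=\int(1+x^2)^kd\mu$ and $R(z)=\sqrt M((1+z)/2)^k$, so that $|R|^2=M/(1+x^2)^k$. For $p\in C$ define $p^\circ$ by

$$|R(z)|^2p^\circ(y)=p(x)/p_0(x).$$

Then $p^\circ$ is a density on the circle, and its moments up to degree $k$ determine, and are determined by, the moments of $p$ up to degree $2k$. Form $A$ from these moments by (2.2), and set

$$Q(x)=(1+x^2)^k|A(z)|^2/M,\qquad q=p_0/Q.$$

Here $Q$ is a positive polynomial of degree $2k$. Also $q^\circ=|A|^{-2}$, so $q\in C$. Since $D(p\|p_0)=D(|R|^2p^\circ)$ for all $p\in C$, inequality (5.1) gives (2.3).

*The interval.* If $y$ is uniform, then $x=\sin^2\pi y$ has density $\omega$. For $p\in C$ the function $p^\circ(y)=p(x)/\omega(x)$ is an even density on the circle. Since $\cos2\pi jy$ is a polynomial of degree $j$ in $x$, the moments of $p^\circ$ up to degree $m$ determine, and are determined by, those of $p$. Form $A$ from them by (2.2) with $k=m$. Its coefficients are real, so $|A(z)|^2=Q(x)$ for a positive $Q\in S_m$. Set $q=\omega/Q$. Again $q^\circ=|A|^{-2}$, so $q\in C$. Since $D(p\|\omega)=D(p^\circ)$, inequality (5.1) with $R=1$ gives (2.3).

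To change the reference density we need a second inequality, in which the same factor appears.

**LEMMA 5.** *In the interval case, for every $p\in C$,*

$$\int q\log\frac1x\le2\int p\log\frac1x,\qquad\int q\log\frac1{1-x}\le2\int p\log\frac1{1-x}. \tag{6.1}$$

PROOF. The construction of $q$ commutes with the reflection $x\mapsto1-x$, so it is enough to prove the first inequality.

We use the Schur algorithm [Simon (2005), Sections 1.3, 1.7 and 3.1]. It associates with the even density $p^\circ$ numbers $\gamma_j\in(-1,1)$ and functions $f_j:(0,1)\to(-1,1)$ such that

$$\int\frac{1-\rho^2}{|1-\rho z|^2}\,p^\circ\,dy=\frac{1+\rho f_0(\rho)}{1-\rho f_0(\rho)},\qquad f_j=\frac{\gamma_j+\rho f_{j+1}}{1+\gamma_j\rho f_{j+1}}. \tag{6.2}$$

The numbers $\gamma_0,\dots,\gamma_{m-1}$ depend only on the first $m$ moments, so they are the same for all members of $C$. For the density $q^\circ$, the function $f_m$ is identically 0.

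Put

$$t=\left(\frac{1-\rho}{1+\rho}\right)^2,\qquad d_j=\frac{1+\gamma_j}{1-\gamma_j},\qquad Z_j^p(t)=\sqrt t\,\frac{1+\rho f_j(\rho)}{1-\rho f_j(\rho)}.$$

We have $|1-\rho z|^2=(1-\rho)^2+4\rho x$, and the recursion in (6.2) says that $(1+f_j)/(1-f_j)=d_jZ_{j+1}^p/\sqrt t$. Thus (6.2) becomes

$$Z_0^p(t)=\int\frac{t\,p(x)}{t+(1-t)x}\,dx,\qquad Z_j^p(t)=\frac{t+d_jZ_{j+1}^p(t)}{1+d_jZ_{j+1}^p(t)}. \tag{6.3}$$

For $0<t<1$, the last fraction is increasing in each of $t$ and $Z_{j+1}^p$ when the other is held fixed.

Since $f_m>-1$, we have $Z_m^p(t)\ge t$. On the other hand $Z_m^q(t)=\sqrt t$. Hence $Z_m^q(t^2)\le Z_m^p(t)$. Because $t^2\le t$, backward induction in (6.3) gives $Z_1^q(t^2)\le Z_1^p(t)$.

Now set

$$V^p(t)=\frac{Z_0^p(t)-t}{1-t}=\frac{d_0Z_1^p(t)}{1+d_0Z_1^p(t)}=\int\frac{t(1-x)}{x+t(1-x)}\,p(x)\,dx.$$

The middle expression shows that $V^q(t^2)\le V^p(t)$. The last one shows, by Tonelli's theorem, that $\int_0^1V^p(t)\,dt/t=\int p\log(1/x)$. Consequently

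$$\int q\log\frac1x=2\int_0^1V^q(t^2)\frac{dt}t\le2\int_0^1V^p(t)\frac{dt}t=2\int p\log\frac1x.\qquad\square$$

PROOF OF (2.4). Let $\kappa=\log(\pi/B(a,b))$. For every density $p$,

$$D(p\|p_1)+\kappa=D(p\|\omega)+\left(a-\tfrac12\right)\int p\log\frac1x+\left(b-\tfrac12\right)\int p\log\frac1{1-x},$$

where a term with coefficient 0 is omitted. By (2.3) and (6.1), each term on the right is at most twice as large for $q$ as for any $p\in C$. Thus $D(q\|p_1)+\kappa\le2(D(p\|p_1)+\kappa)$. The lower bound again holds because $q\in C$. □

## 7. Sharpness of the bounds

*The factor in Theorems 1 and 2.* In the trigonometric case, let $p$ be uniform on the set where $kx$ is within $\delta/2$ of an integer. Then $D(p)=\log(1/\delta)$, $c_1=\dots=c_{k-1}=0$ and $c_k=\rho=\sin(\pi\delta)/(\pi\delta)$. Hence $q=(1-\rho^2)/|1-\rho z^k|^2$, and the Poisson formula gives

$$D(q)=-\log(1-\rho^2)=2\log(1/\delta)+O(1),\qquad\delta\to0. \tag{7.1}$$

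This $p$ is even, so the example also serves in the interval case.

In the line case take $m=2$, with mean 0 and variance $\varepsilon$. Then $q/p_0=\varepsilon(1+\varepsilon)/(x^2+\varepsilon^2)$ and $D(q\|p_0)=\log(1/\varepsilon)+O(1)$. The normal density in $C$ has relative entropy $\frac12\log(1/\varepsilon)+O(1)$.

For Theorem 2 with the uniform reference, take $m=1$ and mean $c<1/2$. Then $q^\circ$ is the Poisson kernel at $1-2c$, which gives $D(q\|1)=-2\log(c(1-c))-\log4\pi$. The uniform density on $[0,2c]$ belongs to $C$ and has relative entropy $-\log2c$. Letting $c\to0$ completes the proofs of Theorems 1 and 2.

*Isolated peaks.* We return to the circle, with $z=e^{2\pi ix}$. Definition (2.2) applies to any nonnegative weight with positive finite integral, and multiplying the weight by a constant multiplies $q_k$ by that constant.

**LEMMA 6.** *Let $u$ be a nonnegative step function with $\int u>0$ that vanishes near $x_0$, and let $0<\eta<1$. Let $I$ and $J$ be the intervals centered at $x_0$ with lengths $\delta$ and $\delta^{2-\eta}$. For all sufficiently small $\delta$ and all $w\in[\delta,1]$, there is a $k$ for which the weight $p=u+(w/\delta)1_I$ satisfies*

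$$\int_Jq_k\ge(1-\eta)w. \tag{7.2}$$

PROOF. The proof has three steps. We choose $k$, estimate the Christoffel function of $p$ near $x_0$, and then locate a zero of $\varphi_k$ close to $z_0=e^{2\pi ix_0}$. Write $\|R\|_u^2=\int|R|^2u$.

The support $K$ of the measure $u\,dx$ is a finite union of arcs that omits $z_0$. Let $G$ be the Green function of the complement of $K$ with pole at infinity. It is harmonic near $z_0$, and $\gamma=G(z_0)>0$. Bernstein's lemma [Ransford (1995), Theorem 5.5.7] states that $|R(z)|\le e^{kG(z)}\max_K|R|$ for polynomials of degree at most $k$. It also states that the Fekete polynomials attain this bound at $z_0$ to within a factor $e^{o(k)}$. The second statement gives

$$\min\{\|R\|_u^2:\deg R\le k-1,\ R(z_0)=1\}\le e^{-2k\gamma+o(k)}. \tag{7.3}$$

On each arc the Markov inequality $\max|R'|\le O(k^2)\max|R|$ holds [Pommerenke (1959)], and it implies $\max_K|R|^2\le O(k^2)\|R\|_u^2$. Combine this with Bernstein's lemma on the disk $|z-z_0|\le2/k$, where $kG(z)\le k\gamma+O(1)$, and with Cauchy's estimates. It follows that the first two derivatives of $R$ are at most $e^{k\gamma+o(k)}\|R\|_u$ in modulus for $|z-z_0|\le1/k$.

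Let $k$ be the largest integer with $e^{2k\gamma}\le w^{-1}\delta^{-2+\eta/2}$. Uniformly for $w\in[\delta,1]$, this $k$ lies between two positive multiples of $\log(1/\delta)$. From now on regard $R$ as a function of $x$, with primes denoting derivatives in $x$. For small $\delta$, the minimum in (7.3) is at most $w\delta^{2-3\eta/4}$. Moreover, with $\varepsilon=\delta^{\eta/4}$,

$$w\delta^2\left(\max_I|R'|^2+\max_I|R''|^2\right)\le\varepsilon\|R\|_u^2,\qquad\deg R\le k. \tag{7.4}$$

For the second step, consider the Christoffel function of the weight $p$,

$$\lambda_j(x)=\min\left\{\int|R|^2p:\deg R\le j,\ R(x)=1\right\}=\Bigl(\sum_{i=0}^j|\varphi_i(z)|^2\Bigr)^{-1}.$$

Let $x\in I$, $\deg R\le k$ and $R(x)=1$. Either $\|R\|_u^2\ge w$, or (7.4) shows that $|R|\ge1-\sqrt\varepsilon$ throughout $I$. Hence

$$\lambda_k(x)\ge(1-\sqrt\varepsilon)^2w,\qquad x\in I. \tag{7.5}$$

At the center we can be more precise. If $R(x_0)=1$, write $|R|^2=1+2\operatorname{Re}(R-1)+|R-1|^2$. The linear term in the Taylor expansion of $R-1$ has integral 0 over $I$. So, by (7.4),

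$$\left|\frac w\delta\int_I|R|^2-w\right|\le w\delta^2\left(2\max_I|R''|+\max_I|R'|^2\right)\le w\delta^2+\varepsilon\|R\|_u^2.$$

This gives $\lambda_k(x_0)\ge w(1-\delta^2)$. Applied to the minimizer in (7.3), it also gives $\lambda_{k-1}(x_0)\le w(1+\delta^2+2\delta^{2-3\eta/4})$. Therefore

$$\frac{\lambda_k(x_0)}{q_k(x_0)}=\lambda_k(x_0)|\varphi_k(z_0)|^2=1-\frac{\lambda_k(x_0)}{\lambda_{k-1}(x_0)}\le4\delta^{2-3\eta/4}. \tag{7.6}$$

For the last step, let $\zeta_0,\dots,\zeta_k$ be the zeros of $z\varphi_k(z)$, all of which lie in the open unit disk. The Christoffel–Darboux formula [Simon (2005), Section 2.2] reads

$$(1-|z|^2)\sum_{i=0}^k|\varphi_i(z)|^2=|A(z)|^2-|z\varphi_k(z)|^2.$$

The ratio $z\varphi_k/A$ is a Blaschke product with zeros $\zeta_j$. Dividing by $(1-|z|^2)|A(z)|^2$ and letting $|z|\to1$, we find

$$\frac{q_k(x)}{\lambda_k(x)}=\sum_{j=0}^k\frac{1-|\zeta_j|^2}{|z-\zeta_j|^2}. \tag{7.7}$$

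At $z_0$ the $j$th term is at most $2/|z_0-\zeta_j|$. By (7.6), some zero $\zeta$ therefore satisfies

$$|z_0-\zeta|\le8(k+1)\delta^{2-3\eta/4}=o(|J|).$$

The corresponding term of (7.7) is a Poisson kernel. Its total integral is 1, and its integral outside $J$ is $O(|z_0-\zeta|/|J|)=o(1)$. Since $J\subset I$, (7.5) and (7.7) give $\int_Jq_k\ge(1-o(1))w$, uniformly in $w$. □

PROOF OF THEOREM 5. (a) The pair $(d,d)$ is a limit by Theorem 4(c) and (2.1), applied to a positive density with $D(p)=d$.

For the other pair, fix $0<\varepsilon<d/2$ and $0<\eta<1$. Let $u$ be the uniform density on the complement of an interval about $x_0$, with $D(u)=\varepsilon$. Take

$$w=\frac{d-2\varepsilon}{\log(1/\delta)},\qquad p=\frac{u+(w/\delta)1_I}{1+w}.$$

As $\delta\to0$, $D(p)\to d-\varepsilon$. So for small $\delta$ we have $D^*\le d$ at every order.

At the order supplied by Lemma 6, the mass $\beta=\int_Jq_k$ is at least $(1-\eta)w/(1+w)$. Since $t\log t-t+1\ge0$, Jensen's inequality gives

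$$D(q_k)\ge\int_J(q_k\log q_k-q_k)\ge\beta\log\frac{\beta}{e|J|}.$$

The last expression is increasing in $\beta$ for $\beta\ge|J|$. Hence the lower limit of $D(q_k)$ as $\delta\to0$ is at least $(1-\eta)(2-\eta)(d-2\varepsilon)$. Let $\eta$ and $\varepsilon$ tend to 0. Because $D(q_k)\le2D^*\le2d$, we obtain pairs converging to $(d,2d)$.

(b) Choose disjoint open intervals in $(0,1/2)$ with centers $x_1,x_2,\dots$, and start from $u_0=1_{[1/2,1]}$. We form $u_j$ by adding to $u_{j-1}$ a peak at $x_j$, contained in the $j$th interval, with width $\delta$ and height $(2^j\delta)^{-1/r}$. For $r=\infty$ the height is 1. The mass of the peak is $w=2^{-j/r}\delta^{1-1/r}$. It lies in $[\delta,1]$ for small $\delta$, and it tends to 0 with $\delta$.

Let $t_j=s+1/j$. Since $2(1-1/s)=1-1/r$, there is an $\eta\in(0,1/2)$ with $(2-\eta)(1-1/t_j)>1-1/r$. By Lemma 6 and Hölder's inequality, the weight $u_j$ satisfies, at some order $k_j$,

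$$\|q_{k_j}\|_{t_j}\ge\tfrac12w\,\delta^{-(2-\eta)(1-1/t_j)}.$$

The right side tends to infinity as $\delta\to0$. We take $\delta$ so small that it exceeds $j+1$.

By (2.2), $q_{k_j}$ depends continuously, in the uniform norm, on the moments up to degree $k_j$. We may therefore take the masses of all later peaks so small that the limit $u=\lim u_j$ still has $\|q_{k_j}\|_{t_j}>j$ for every $j$. If $r<\infty$, the $j$th peak contributes $2^{-j}$ to $\int u^r$. If $r=\infty$, then $u\le1$. So $p=u/\int u$ belongs to $L_r$. Every $t>s$ exceeds $t_j$ for all large $j$, and the norms increase with the exponent. Hence $\sup_k\|q_k\|_t=\infty$. □

## 8. Example

With one trigonometric frequency, both densities can be written down. The exponential family density is the von Mises density $p^*(x)=e^{\theta\cos2\pi x}/I_0(\theta)$, and its first moment is $\rho=I_1(\theta)/I_0(\theta)$, where $I_0$ and $I_1$ are modified Bessel functions. The autoregressive density is the Poisson kernel at $\rho$. Thus $D^*=\theta\rho-\log I_0(\theta)$ and $D(q)=-\log(1-\rho^2)$.

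| $\theta$ | $\rho$ | $D^*$ | $D(q)$ | $D(q)/D^*$ |
|---|---|---|---|---|
| 1 | 0.446 | 0.210 | 0.222 | 1.06 |
| 2 | 0.698 | 0.572 | 0.667 | 1.17 |
| 5 | 0.893 | 1.162 | 1.600 | 1.38 |
| 10 | 0.949 | 1.543 | 2.301 | 1.49 |

As $\theta\to\infty$, $D^*=\frac12\log(2\pi\theta/e)+o(1)$ and $D(q)=\log\theta+o(1)$. The peak of $p^*$ has width of order $\theta^{-1/2}$, and that of $q$ has width of order $\theta^{-1}$.

The example also shows that the roles of the two densities cannot be exchanged. The minimum of the reversed relative entropy is $D(p_0\|q)=-\log(1-\rho^2)\sim\log\theta$, whereas $D(p_0\|p^*)=\log I_0(\theta)\sim\theta$. So the exponential family density does not solve Burg's problem to within any constant factor, although Burg's density solves the minimum relative entropy problem to within a factor of 2.
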